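# EXPONENTIAL CONTROL EFFORT IN DISTRIBUTED MODEL REFERENCE ADAPTIVE SYNCHRONIZATION OVER DIRECTED PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds on the control effort of distributed model reference adaptive control in which each follower feeds forward its neighbor's action through an adaptive gain. For single-input nonlinear agents on a directed path, and almost every choice of input gains, we compute the limiting peak of the initial response to a large step. It is a product with one factor per link. For linear agents that share the Hurwitz state matrix of the reference model and start at rest with nominal gains, we give a matching upper bound. With $N$ followers and input gains in $[1,\rho]$, the worst-case large-signal amplification is then $\Theta((2\rho-1)^{N/2})$. Finally, for all but countably many $\rho>1$ and every even $N$, we construct a network of unstable scalar agents that diverges under saturation-compensated adaptation. It starts exactly synchronized, and its sufficiently large actuator limit is at least $(2\rho-1)^{N/2-1}$ times the amplitude of the adversarial reference input. With adaptation switched off, a factor of $2\rho$ keeps this network bounded at every depth.

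## I. Introduction

A policy obtained by reinforcement learning (RL) is trained on a model and then executed on a different system. Model reference adaptive control (MRAC) can absorb this difference in an inner loop [4]. In a network, most agents have no access to the policy. Baldi and Frasca [2] and Baldi, Yuan, and Frasca [3] handle such agents by letting each one use a neighbor as its reference model, with the neighbor's action as the reference input.

Arevalo-Castiblanco, Mojica-Nava, and Uribe [1] combine these two ideas for nonlinear heterogeneous agents. They treat input saturation through an auxiliary error, a device that goes back to Kárason and Annaswamy [5]. Their analysis concludes that the inputs are bounded and that the network synchronizes, also under saturation. It does not say how large the actuators must be. For unstable agents the saturated conclusion cannot be global, since a large initial state defeats any bounded input. One would still hope for a version that assumes small initial errors, similar agents, and a generous actuator margin.

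Earlier work does not decide whether such a version exists. Poor transients and oscillatory inputs are well known for a single adaptive loop [6]–[8]. Disturbance amplification [9] and input peaking [10] are known for strings of linear systems with fixed controllers. Adaptive platoons have been studied at least since [11], and recent designs guarantee string stability asymptotically [12], [13]. We are not aware of a lower bound, in terms of depth, on the transient effort of the architecture in [1]–[3]. Unlike the examples in [9], [10], the linear networks studied here have no dependence on depth when the gains are frozen at their nominal values.

*This paper shows that the adaptation itself can make the required actuator size exponential in the depth of the network.* Our contributions are the following.

- We show that, over short times, an adaptive follower acts on its neighbor's displacement as a circle map. For almost every choice of input gains, this gives the exact limiting peak and mean square of the initial response to a large step (Theorem 1).
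- For linear agents with the Hurwitz state matrix of the reference model, started at rest with nominal gains, we match this peak up to a factor independent of depth. This determines the worst-case and the typical exponential rates (Corollary 1).
- For two alternating agent types with a generic gain ratio and a nominal start, one sufficiently large step produces exponential peak and energy at all even depths simultaneously (Theorem 2).
- For unstable scalar agents, we show that the saturation scheme of [1] can diverge unless the actuator margin is exponential in the depth (Theorem 3). An exponential margin suffices (Proposition 2).

Three classical ideas enter the proofs: the Doss–Sussmann change of variables [14], [15], Arnold's circle maps [16], and the use of dither to reshape a nonlinearity [17].

Section II states the problem. Section III analyzes one follower, Section IV the network, and Section V the effect of saturation. Section VI evaluates the bounds, and Section VII concludes.

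**Notation.** The Euclidean norm is $\|\cdot\|$, the supremum over time is $\|\cdot\|_\infty$, and $\jmath$ is the imaginary unit. We write $\operatorname{sat}_U(u)=\max\{-U,\min\{u,U\}\}$. For $\rho>1$, we set $\beta=\sqrt{2\rho-1}$. The constant $C$ may change from line to line.

## II. Problem Formulation

Consider the single-input agents

$$\dot x_i=f_i(x_i)+b_iBu_i,\qquad i=0,\dots,N, \tag{1}$$

where $x_i\in\mathbb R^n$, $B\in\mathbb R^n\setminus\{0\}$, and $b_i>0$. Agent $0$ is the leader, and $b_0=1$. The leader executes the policy exactly, so we regard its piecewise continuous action $u_0$ as the external signal.

**Assumption 1.** The graph is the directed path $0\to1\to\dots\to N$.

The results therefore apply along every branch of a directed tree. Let $e_i=x_i-x_{i-1}$, and fix $c\in\mathbb R^n$ with $c^\top B=1$. Follower $i$ uses

$$u_i=k_iu_{i-1}+H_i,\qquad \dot k_i=-\gamma_i\,(c^\top e_i)\,u_{i-1}+G_i,\qquad \dot\theta_i=J_i. \tag{2}$$

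Here $k_i$ is the feedforward gain, and $\theta_i$ collects all other adaptive parameters.

**Assumption 2.** The maps $f_i$ are locally Lipschitz. The terms $H_i,G_i,J_i$ are locally Lipschitz functions of $(x_i,x_{i-1},k_i,\theta_i)$. Moreover, $\gamma_i=\gamma b_i^\nu$, with $\gamma>0$ and $\nu\in\{0,1\}$.

The follower law of [1, Eqs. (21)–(23)], with one input and locally Lipschitz nonlinearities, has this form. Indeed, write the input matrices there as $B_i\Lambda=b_iB$, and take $k_i=K_{rij}$ and $c=PB/(B^\top PB)$, where $P$ is the common Lyapunov matrix. The augmented input $\xi_{ij}$ is $u_{i-1}$ plus a function of the states, and all other regressors depend only on the states. That law has $\nu=1$. A law that uses only the sign of $b_i$ has $\nu=0$.

For upper bounds we use the *linear network*. Here $f_i(x)=Ax$, the matrix $A_m=A+BK$ is Hurwitz, and $A_m^\top P+PA_m=-Q\prec0$. We normalize $B^\top PB=1$ and take $c=PB$. The law is

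$$u_i=\vartheta_i^\top\varphi_i,\qquad \dot\vartheta_i=-\gamma_i\varphi_i\,c^\top e_i,\qquad \varphi_i=(x_{i-1},\,e_i,\,u_{i-1}), \tag{3}$$

with $\vartheta_i=(\theta_i,k_i)$. The *ideal gains* are $\vartheta_i^*=(0,K^\top/b_i,b_{i-1}/b_i)$. The *nominal gains* are $(0,K^\top,1)$, which would be ideal if all agents equaled the leader.

**Definition 1.** A *nominal start* at $x^\circ$ means that $x_i(0)=x^\circ$ for all agents and $k_i(0)=1$ for all followers. In the linear network, all of $\vartheta_i(0)$ is nominal.

**Definition 2.** A network is *$\rho$-alternating* if $b_i=\rho$ for odd $i$, $b_i=1$ for even $i$, and $f_i,H_i,G_i,J_i,\theta_i(0)$ depend only on the parity of $i$. We call $\rho>1$ *nonresonant* if $\rho^{(3+\nu)/2}$ is irrational.

All but countably many $\rho>1$ are nonresonant.

**Example 1.** Freeze the gains in (3) at their nominal values. The relation $u_i=u_{i-1}+Ke_i$ telescopes to

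$$u_i=u_0+K(x_i-x_0). \tag{4}$$

Every follower then behaves as if it were connected directly to the leader.

**Remark 1.** In the linear network, multiplying states and inputs by $\ell$ and dividing $\gamma$ by $\ell^2$ maps solutions to solutions. Our results for large signals are thus also results for fast adaptation at a fixed signal amplitude.

**Remark 2.** Leakage terms, such as the $\sigma$- and $e$-modifications, are covered by (2). Normalization, projection, and terms quadratic in $u_{i-1}$ are not.

## III. An Adaptive Follower as a Circle Map

Define

$$v_i=b_iu_i,\qquad y_i=c^\top x_i,\qquad Y_i=y_i-y_i(0),\qquad x_i^\perp=x_i-By_i.$$

For each follower, let

$$\kappa_i=\frac{b_ik_i}{b_{i-1}}-1,\qquad \omega_i=\frac{\sqrt{\gamma_ib_i}}{b_{i-1}},\qquad z_i=\kappa_i+\jmath\,\omega_i\,c^\top e_i.$$

The complex number $z_i$ combines the relative gain error and the synchronization error. Its initial value determines the map

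$$F_i(s)=s+\omega_i^{-1}\operatorname{Im}\!\big[z_i(0)(e^{\jmath\omega_is}-1)\big],\qquad F_i'(s)=1+\operatorname{Re}\!\big[z_i(0)e^{\jmath\omega_is}\big]. \tag{5}$$

Up to an affine change of variable, $F_i$ is a lift of an Arnold circle map. The next lemma relates it to the follower, with constants that do not depend on the size of the neighbor's action.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $q_i=(x_i^\perp,\ \theta_i,\ z_ie^{-\jmath\omega_iy_{i-1}})$.*

*(a) The variables $(x_i,k_i,\theta_i)$ are smooth functions of $(q_i,x_{i-1})$, and $\dot q_i=\Phi_i(q_i,x_{i-1})$ with $\Phi_i$ locally Lipschitz.*

*(b) For every compact $\mathcal X\subset\mathbb R^n$ there is $L\ge1$, depending only on $\mathcal X$ and on the data and initial conditions of agents $i-1$ and $i$, with the following property. If $\tau\le1/L$ and $x_{i-1}(t)\in\mathcal X$ on $[0,\tau]$, then the solution of follower $i$ exists on $[0,\tau]$ and satisfies*

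$$|Y_i-F_i(Y_{i-1})|\le Lt,\qquad |1+\kappa_i-F_i'(Y_{i-1})|\le Lt, \tag{6}$$

$$\|x_i^\perp-x_i^\perp(0)\|+\|\theta_i-\theta_i(0)\|\le Lt,\qquad |v_i-(1+\kappa_i)v_{i-1}|\le L. \tag{7}$$

*Proof.* From (1) and (2),

$$\begin{aligned}
v_i&=(1+\kappa_i)v_{i-1}+b_iH_i,\\
\dot\kappa_i&=-\omega_i^2(c^\top e_i)v_{i-1}+(b_i/b_{i-1})G_i,\\
c^\top\dot e_i&=\kappa_iv_{i-1}+b_iH_i+c^\top f_i(x_i)-c^\top f_{i-1}(x_{i-1}).
\end{aligned}$$

Since $v_{i-1}=\dot y_{i-1}-c^\top f_{i-1}(x_{i-1})$, we obtain $\dot z_i=\jmath\omega_i\dot y_{i-1}z_i+R_i$, where

$$R_i=\frac{b_i}{b_{i-1}}G_i+\jmath\omega_i\big[b_iH_i+c^\top f_i(x_i)-(1+z_i)c^\top f_{i-1}(x_{i-1})\big].$$

Hence

$$\dot q_i=\big((I-Bc^\top)f_i(x_i),\ J_i,\ R_ie^{-\jmath\omega_iy_{i-1}}\big),$$

which does not contain $u_{i-1}$. From $(q_i,x_{i-1})$ we recover $z_i$, and then

$$k_i=\frac{b_{i-1}}{b_i}(1+\operatorname{Re}z_i),\qquad x_i=x_i^\perp+B\big(y_{i-1}+\omega_i^{-1}\operatorname{Im}z_i\big).$$

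This proves (a).

Let $L_0\ge1$ bound $\|\Phi_i\|$ on $\{\|q-q_i(0)\|\le1\}\times\mathcal X$. For $\tau\le1/L_0$, the solution stays in this ball, and $\|q_i(t)-q_i(0)\|\le L_0t$. In particular,

$$|z_i-z_i(0)e^{\jmath\omega_iY_{i-1}}|\le L_0t.$$

We have $Y_i=Y_{i-1}+\omega_i^{-1}\operatorname{Im}(z_i-z_i(0))$, so imaginary and real parts give (6). The bound on $q_i$, and the boundedness of $H_i$ on the same compact set, give (7). ∎

## IV. Control Effort along the Network

By Lemma 1, displacements propagate through the compositions $\Psi_i=F_i\circ\dots\circ F_1$, with $\Psi_0(s)=s$. Actions propagate through their derivatives.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $N$ and arbitrary initial conditions, and let $u_0\equiv r$. Then, uniformly for $s$ in bounded subsets of $[0,\infty)$,*

$$\lim_{r\to\infty}\frac{b_Nu_N(s/r)}{r}=\Psi_N'(s). \tag{8}$$

*For almost every $(b_1,\dots,b_N)$, the numbers $\omega_1,\dots,\omega_N$ are linearly independent over $\mathbb Q$. In that case,*

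$$\sup_{s\ge0}|\Psi_N'(s)|=\Pi_N:=\prod_{i=1}^N\big(1+|z_i(0)|\big), \tag{9}$$

$$\lim_{S\to\infty}\frac1S\int_0^S\Psi_N'(s)^2\,ds=\prod_{i=1}^N\Big(1+\tfrac12|z_i(0)|^2\Big), \tag{10}$$

*and therefore $\liminf_{r\to\infty}\|u_N\|_\infty/r\ge\Pi_N/b_N$.*

*Proof.* Fix $S>0$. We claim that, uniformly on $[0,S]$,

$$x_i(s/r)\to x_i(0)+B\Psi_i(s),\qquad v_i(s/r)/r\to\Psi_i'(s).$$

For $i=0$, this follows from $dx_0/ds=B+f_0(x_0)/r$ in the time $s=rt$. If it holds for $i-1$, then $x_{i-1}$ stays in a fixed compact set on $[0,S/r]$ for large $r$. Lemma 1(b) and the chain rule give the claim for $i$. This proves (8).

Consider a nontrivial integer relation $\sum_im_i\omega_i=0$, and let $l$ be the largest index with $m_l\ne0$. Since $\omega_l$ is strictly increasing in $b_l$, the relation allows at most one $b_l$ for each $(b_1,\dots,b_{l-1})$. It therefore defines a null set. There are countably many such relations.

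Now assume independence. The Kronecker–Weyl theorem [18] states that $s\mapsto(\omega_1s,\dots,\omega_Ns)$, $s\ge0$, is dense and equidistributed in $(\mathbb R/2\pi\mathbb Z)^N$. Set $\phi_i=\omega_i\Psi_{i-1}(s)+\arg z_i(0)$, with $\arg 0=0$. By (5),

$$\Psi_N'(s)=\prod_{i=1}^N\big(1+|z_i(0)|\cos\phi_i\big), \tag{11}$$

and

$$\phi_i=\omega_is+\arg z_i(0)+\sum_{l<i}\frac{\omega_i}{\omega_l}\big(|z_l(0)|\sin\phi_l-\operatorname{Im}z_l(0)\big).$$

Thus $(\phi_i)$ is the image of $(\omega_is)$ under a map of the torus that translates each coordinate by a continuous function of the preceding ones. Such a map is continuous and onto, and it preserves the uniform measure by Fubini's theorem. Hence $(\phi_i)$ is also dense and equidistributed. Maximizing the modulus of (11) over the torus gives (9), and averaging its square gives (10). ∎

At a nominal start, $|z_i(0)|=|b_i/b_{i-1}-1|$. The initial link gains $b_i/b_{i-1}$ multiply to $b_N$, so nothing accumulates at first. Adaptation rotates the errors at different speeds until they all have the same sign.

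Knowledge of the $b_i$ does not remove the effect. If $k_i(0)$ is ideal, then $|z_i(0)|=\omega_i|c^\top e_i(0)|$. Initial state offsets then produce the growth, and faster adaptation increases it.

We next derive an upper bound from the standard MRAC Lyapunov function.

**Proposition 1.** *Consider the linear network with $b_i\in[1,\rho]$, $e_i(0)=0$, and bounded $x_0,u_0$. Let each follower start with nominal or ideal gains, and set $\mu_i=(b_i/b_{i-1})\|\vartheta_i(0)-\vartheta_i^*\|$. Then $e_i(t)\to0$, and*

$$\|\vartheta_i-\vartheta_i^*\|_\infty\le\|\vartheta_i(0)-\vartheta_i^*\|,\qquad \|e_i\|_\infty\le C\mu_i\gamma^{-1/2}, \tag{12}$$

$$b_N\|u_N\|_\infty\le\big(\|u_0\|_\infty+C\|x_0\|_\infty+C\gamma^{-1/2}\big)\prod_{i=1}^N(1+\mu_i), \tag{13}$$

*where $C$ depends only on $\rho$, $K$, and $P$.*

*Proof.* Ideal gains give $\mu_i=0$, and nominal gains give

$$\mu_i=\frac{\sqrt{(b_i-b_{i-1})^2+\|K\|^2(b_i-1)^2}}{b_{i-1}}\le(\rho-1)\sqrt{1+\|K\|^2}. \tag{14}$$

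With $\tilde\vartheta_i=\vartheta_i-\vartheta_i^*$, we have

$$v_i=v_{i-1}+Ke_i+b_i\tilde\vartheta_i^\top\varphi_i,\qquad \dot e_i=A_me_i+b_iB\tilde\vartheta_i^\top\varphi_i.$$

The function $V_i=e_i^\top Pe_i+(b_i/\gamma_i)\|\tilde\vartheta_i\|^2$ satisfies $\dot V_i=-e_i^\top Qe_i$. This gives global existence and (12).

Let $S_i=\sum_{l\le i}\mu_l$ and $M_i=\prod_{l\le i}(1+\mu_l)$. Since $\|x_i\|_\infty\le\|x_0\|_\infty+C\gamma^{-1/2}S_i$,

$$\|v_i\|_\infty\le(1+\mu_i)\|v_{i-1}\|_\infty+C\mu_i\big(\|x_0\|_\infty+\gamma^{-1/2}(1+S_i)\big).$$

Divide by $M_i$ and sum over $i$. The identity $\mu_i/M_i=1/M_{i-1}-1/M_i$ gives

$$\sum_i\frac{\mu_i}{M_i}\le1,\qquad \sum_i\frac{\mu_iS_i}{M_i}\le\sum_l\frac{\mu_l}{M_{l-1}}\le1+\max_l\mu_l.$$

This proves (13). Finally, $e_i$ is square integrable and $\dot e_i$ is bounded, so $e_i\to0$. ∎

Define the large-signal amplification by

$$\mathcal A_N(b)=\limsup_{r\to\infty}\ \frac1r\sup_{\|u_0\|_\infty\le r}\|u_N\|_\infty .$$

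**Corollary 1.** *Consider the linear network with $A$ Hurwitz, $K=0$, and a nominal start at the origin. There is $C$, independent of $N$ and $\gamma$, such that the following hold.*

*(a) For almost every $b\in[1,\rho]^N$,*

$$\frac{\Pi_N}{b_N}\le\mathcal A_N(b)\le C\,\frac{\Pi_N}{b_N},\qquad \Pi_N=\prod_{i=1}^N\Big(1+\Big|\frac{b_i}{b_{i-1}}-1\Big|\Big).$$

*(b) The worst case satisfies $\beta^{N-1}\le\sup_{b\in[1,\rho]^N}\mathcal A_N(b)\le C\beta^N$.*

*(c) If $b_1,b_2,\dots$ are independent with a common density on $[1,\rho]$, then almost surely*

$$\lim_{N\to\infty}\tfrac1N\ln\mathcal A_N(b)=\mathbb E\ln\big(1+|b_2/b_1-1|\big)>0.$$

*Proof.* Here $\mu_i=|z_i(0)|$ by (14), and $\|x_0\|_\infty\le C\|u_0\|_\infty$. Part (a) follows from Theorem 1 and Proposition 1. Its upper bound holds for every $b$.

For (b), note that $1<\beta<\rho$, and define $\alpha\in(0,1)$ by $\rho^{1-\alpha}=\beta$. We claim that

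$$1+|a-1|\le\beta a^\alpha\qquad\text{for }a\in[1/\rho,\rho].$$

For $a\ge1$, this reads $a^{1-\alpha}\le\beta$. For $a\le1$, the function $(2-a)a^{-\alpha}$ is decreasing, and its value at $1/\rho$ is $(\beta^2/\rho)(\rho/\beta)=\beta$. Applying the claim to each $a=b_i/b_{i-1}$ gives $\Pi_N\le\beta^Nb_N^\alpha\le\beta^Nb_N$.

For alternating gains, two consecutive links contribute $\rho(2-1/\rho)=\beta^2$, so $\Pi_N/b_N=\beta^{2\lfloor N/2\rfloor}$. Since $\Pi_N/b_N$ is continuous in $b$, the lower bound in (b) follows from (a).

Part (c) follows from (a) and the strong law of large numbers, applied separately to the odd and even links. ∎

The order of the agents matters. If the $b_i$ increase along the path, then $\Pi_N/b_N=1$, and the amplification is bounded independently of $N$.

In Theorem 1, the required step height may depend on $N$. The next result removes this dependence for alternating networks, which may be nonlinear. At a nominal start, the odd and even followers have the maps

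$$F_+(s)=s+a_+\sin\omega_+s,\qquad F_-(s)=s-a_-\sin\omega_-s,$$

respectively, where

$$\omega_+=\sqrt{\gamma\rho^{1+\nu}},\qquad \omega_-=\frac{\sqrt\gamma}{\rho},\qquad a_+=\frac{\rho-1}{\omega_+}<a_-=\frac{\rho-1}{\sqrt\gamma}.$$

If $\rho$ is nonresonant, then $\omega_+/\omega_-$ is irrational. Hence there are $s_m\to\infty$ with $\omega_+s_m\in2\pi\mathbb Z$ and $\omega_-s_m\to\pi$ modulo $2\pi$. Along this sequence,

$$F_+(s_m+s)-s_m=F_+(s),\qquad F_-(s_m+s)-s_m\to\bar F_-(s):=s+a_-\sin\omega_-s, \tag{15}$$

uniformly in $s$ and together with first derivatives. Both $F_+$ and $\bar F_-$ fix $0$, with slopes $\rho$ and $2-1/\rho$ there.

**Theorem 2.** *Let Assumptions 1 and 2 hold for a $\rho$-alternating network with nonresonant $\rho$ and a nominal start. For every $\lambda\in(1,\beta)$ there are $r_0,S,d>0$ and a compact set $\mathcal X$, all independent of $N$, with the following property. If $u_0\equiv r\ge r_0$, then all states remain in $\mathcal X$ on $[0,S/r]$, and for every even $N$,*

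$$\max_{0\le t\le S/r}u_N(t)\ge r\lambda^N,\qquad \int_0^{S/r}u_N(t)^2\,dt\ge d\,r\lambda^N .$$

*Proof.* Let $F=F_-\circ F_+$, and fix $\lambda_1\in(\lambda,\beta)$.

*Step 1: An expanding interval.* Choose $d>0$ such that $(\bar F_-\circ F_+)'>\lambda_1^2$ on $[-d,d]$. By (15), there is $s^*>d$ such that, with $W=[s^*-d,s^*+d]$,

$$F'>\lambda_1^2\ \text{on }W,\qquad F(s^*-d)<s^*-d,\qquad F(s^*+d)>s^*+d. \tag{16}$$

Set $S=s^*+d+1$ and $\tau=S/r$.

*Step 2: Confinement at all depths.* Choose $M\ge S+1+a_+$ with $\sin\omega_-M=1$, and let

$$\mathcal X=\{x^\circ+Bs+w:\ |s|\le M+1,\ c^\top w=0,\ \|w\|\le1\}.$$

There are only two types of link, so a single constant $L$ serves for all of them in Lemma 1(b). Take $r$ so large that $L\tau\le1$ and $3L\tau\le a_--a_+$. We claim that, on $[0,\tau]$, all states lie in $\mathcal X$ and $|Y_i|\le M-a_+$ for even $i$.

This holds for the leader when $r$ is large. Suppose that it holds for an even $i$. Then (6) and (7) give $|Y_{i+1}|\le M+L\tau$ and $x_{i+1}\in\mathcal X$. The map $F_-$ is odd, and $0<F_-'<2$. Therefore

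$$|Y_{i+2}|\le F_-(M+L\tau)+L\tau\le M-a_-+3L\tau\le M-a_+,$$

and $x_{i+2}\in\mathcal X$ by (7). This proves the claim.

The maps $F_\pm$ have bounded first and second derivatives. Two applications of Lemma 1(b) now give, for even $i$,

$$|Y_{i+2}-F(Y_i)|\le C\tau,\qquad |v_{i+2}-F'(Y_i)v_i|\le C\tau|v_i|+C, \tag{17}$$

with $C$ independent of $i$ and $r$.

*Step 3: Nested crossings.* Call $[t',t'']\subset[0,\tau]$ a crossing for agent $i$ if $Y_i(t')=s^*-d$, $Y_i(t'')=s^*+d$, and $Y_i\in W$ in between. For large $r$, the leader has a crossing $\mathcal I_0$, because $Y_0(0)=0$ and $Y_0(\tau)\to S$.

Increase $r$ so that $C\tau$ is smaller than both endpoint gaps in (16), and so that $\lambda_1^2-C\tau-C/r\ge\lambda^2$. Suppose that an even agent $i$ has a crossing $\mathcal I_i$ on which $v_i\ge r\lambda^i$. By (16) and (17), $Y_{i+2}$ is below $W$ at the start of $\mathcal I_i$ and above $W$ at its end. By continuity, agent $i+2$ has a crossing $\mathcal I_{i+2}\subset\mathcal I_i$. On this crossing,

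$$v_{i+2}\ge(\lambda_1^2-C\tau-C/r)\,v_i\ge r\lambda^{i+2}.$$

Induction gives $u_N=v_N\ge r\lambda^N$ on $\mathcal I_N$. Moreover, for large $r$ independent of $N$,

$$\int_{\mathcal I_N}u_N\,dt=2d-\int_{\mathcal I_N}c^\top f_N(x_N)\,dt\ge d.$$

These two inequalities give the energy bound. ∎

By (13), the base $\beta$ in Theorem 2 cannot be increased for the linear networks of Corollary 1.

## V. Divergence under Input Magnitude Saturation

The peaks above are brief, so one might expect a saturation to clip them harmlessly. We now show that the amplification can instead persist long enough to destabilize the network. Consider

$$\dot x_i=x_i+b_i\operatorname{sat}_U(u_i),\qquad \dot x_m=-x_m+u_m, \tag{18}$$

with $\rho$-alternating gains and even $N$. Without saturation, this is the linear network with $A=B=P=1$ and $K=-2$. The leader applies $u_0=u_m-2x_0$, so $x_0=x_m$ as long as it does not saturate.

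The followers use $u_i=\vartheta_i^\top\varphi_i$ and the compensation of [1, Sec. V]. With $\Delta u_i=u_i-\operatorname{sat}_U(u_i)$ and $e_{ui}=e_i-e_{pi}$, it reads

$$\dot e_{pi}=-e_{pi}+b_iK_{pi}\Delta u_i,\qquad \dot\vartheta_i=-\gamma_i\varphi_ie_{ui},\qquad \dot K_{pi}=\gamma_{pi}\Delta u_ie_{ui}. \tag{19}$$

The constants $\gamma_{pi}$ may have either sign. The regressor $\varphi_i$ may contain either the commanded or the saturated action of the neighbor. Neither choice affects the results.

**Assumption 3.** All agents and the reference model start at the same state $x^\circ$, and $e_{pi}(0)=0$ and $K_{pi}(0)=-1$. Followers $1,\dots,N-1$ start with nominal gains. Follower $N$ starts with its ideal gains $(0,-2,\rho)$.

**Theorem 3.** *Let $\rho>1$ be nonresonant, let $N\ge2$ be even, and let $\gamma>0$. There are $x^\circ$ and $U_0$ such that, for every $U\ge U_0$, some piecewise continuous $u_m$ of compact support has the following properties in (18)–(19) under Assumption 3.*

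*(a) Both $\|u_m\|_\infty$ and $\|u_0\|_\infty$ are at most $U/\beta^{N-2}$.*

*(b) Agents $0,\dots,N-1$ never saturate, and their states converge to zero.*

*(c) The last state diverges: $x_N(t)\to+\infty$.*

*Proof.* The leader first moves to the origin, which aligns the gain errors. It then applies a dither that is too fast to change them.

*Step 1: The last follower.* As long as agent $N-1$ does not saturate, the initial gains of follower $N$ give

$$\dot e_N=-e_N-\Delta u_N,\qquad \dot e_{pN}=-e_{pN}-\Delta u_N.$$

By uniqueness of solutions, $e_{uN}\equiv0$ and these gains stay constant. Thus $X=x_N/U$ satisfies

$$\dot X=X+\operatorname{sat}_1(D-2X),\qquad D=(\rho u_{N-1}+2x_{N-1})/U. \tag{20}$$

Fix $1<D_+<D_-<\rho$, and let $p=D_-/(D_++D_-)>1/2$. Let $\bar D$ be the square wave of period $h$ that equals $D_+$ during a fraction $p$ of each period and $-D_-$ otherwise. It has zero mean. For $D=\bar D$ and fixed $X$, let $g(X)$ be the mean of the right side of (20) over one period. For $X\ge0$,

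$$g(X)=X+p\operatorname{sat}_1(D_+-2X)-(1-p).$$

This function increases up to $(D_+-1)/2$, decreases up to $(D_++1)/2$, and then increases again. Hence

$$g(X)\ge g_0:=\min\{2p-1,\ (D_+-1)/2\}\in(0,1)\qquad\text{for }X\ge0.$$

The right side of (20) is 1-Lipschitz in each of $X$ and $D$. In particular, $g\ge3g_0/4$ on $[-g_0/4,\infty)$.

Set $T=5/g_0$. Suppose that $h\le g_0/32$, that $T/h$ is an integer, and that for some $\tau$,

$$|X(\tau)|\le g_0/4,\qquad |D-\bar D|\le g_0/8\ \text{ on }(\tau,\tau+T). \tag{21}$$

During a period that starts with $X\in[-g_0/4,2]$, we have $|X|\le3$ and $|\dot X|\le4$. The increment of $X$ over that period is therefore at least

$$h\big(3g_0/4-g_0/8-4h\big)\ge hg_0/2.$$

Since $Tg_0/2>2+g_0/4$, the state $X$ exceeds $2$ by time $\tau+T$. Afterwards $\dot X\ge X-1$ for every input, so $X\to\infty$. It remains to achieve (21) together with (a) and (b).

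*Step 2: An amplifying equilibrium.* Consider agents $0,\dots,N-1$ without saturation. Let $\mathcal E$ be the configuration in which all states are zero, all $\theta_i$ are nominal, and

$$k_i=1\ \text{ for odd }i,\qquad k_i=\beta^2\ \text{ for even }i.$$

Equivalently, $1+\kappa_i$ equals $\rho$ for odd $i$ and $2-1/\rho$ for even $i$. This is an equilibrium when $u_0=0$.

Fix $\varepsilon>0$ with $(1+\varepsilon)D_-<\rho$ and $\varepsilon\rho\le g_0/16$. By Lemma 1(a), the vector $q=(q_1,\dots,q_{N-1})$ satisfies an equation that is locally Lipschitz in $(q,x_0)$ and does not involve $\dot x_0$. Gronwall's inequality then gives $\varepsilon'>0$ with the following property. If the network starts within $\varepsilon'$ of $\mathcal E$, and $|x_0|\le\varepsilon'$ for a time $T$, then throughout that time

$$\big|k_1\cdots k_i\,\beta^{-2\lfloor i/2\rfloor}-1\big|\le\varepsilon,\qquad i=1,\dots,N-1. \tag{22}$$

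This holds however fast $x_0$ moves.

*Step 3: Reaching the equilibrium.* Take $x^\circ=-s_m$, with $s_m$ as in (15), and prescribe $x_0(t)=-s_m(1-t/\tau)$ on $[0,\tau]$. Applying Lemma 1(b) successively along the path gives, as $\tau\to0$,

$$x_i(\tau)\to\Psi_i(s_m)-s_m,\qquad 1+\kappa_i(\tau)\to F_i'(\Psi_{i-1}(s_m)),\qquad \theta_i(\tau)\to\theta_i(0).$$

By (15), these limits converge to the values at $\mathcal E$ as $m\to\infty$. Choose $m$, with $s_m\ge\varepsilon'$, and then $\tau$, so that the network is within $\varepsilon'$ of $\mathcal E$ at time $\tau$. Neither choice depends on $U$.

*Step 4: The dither.* Given $U$, choose $h\le\min\{g_0/32,\varepsilon'/U\}$ with $T/h$ an integer. Prescribe

$$\dot x_0=\frac{U\bar D}{\rho\,\beta^{N-2}}\quad\text{on }(\tau,\tau+T),\qquad x_0=0\quad\text{for }t\ge\tau+T.$$

Since $\bar D$ has zero mean, $x_0$ is continuous, and $|x_0|\le Uh\le\varepsilon'$ during the dither. Thus (22) holds there. The whole trajectory is generated by $u_m=\dot x_0+x_0$, with $u_0=\dot x_0-x_0$.

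We have $\|x_0\|_\infty\le s_m$. By (12), the states and gains of agents $0,\dots,N-1$ are bounded for all time, independently of $U$ and $h$. Hence there is $C_1$, also independent of $U$ and $h$, such that

$$|x_i|\le C_1,\qquad |u_i-k_1\cdots k_i\,\dot x_0|\le C_1,\qquad i=0,\dots,N-1. \tag{23}$$

Outside the dither, $|\dot x_0|\le s_m/\tau$, so these inputs are bounded independently of $U$. During the dither, (22) and (23) give

$$|u_i|\le(1+\varepsilon)\frac{D_-}{\rho}U+C_1,\qquad |D-\bar D|\le\varepsilon\rho+\frac{(\rho+2)C_1}{U}.$$

For large $U$, none of these agents reaches the limit. Their trajectories therefore solve (18)–(19) with $e_{pi}=0$, and Proposition 1 gives (b). Since $D_-<\rho$, (a) also holds for large $U$.

Finally, for large $U$ we have $\rho|u_{N-1}|<U$ on $[0,\tau]$. Then $e_N=0$ on that interval, and $|X(\tau)|\le C_1/U$. Thus (21) holds for large $U$, and Step 1 gives (c). ∎

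**Remark 3.** All auxiliary errors $e_{ui}$ tend to zero in this example. What fails is the passage from these errors to bounded states and synchronization in the proof of [1, Prop. 2]. By Remark 1, one may also fix $U$. Divergence then occurs for every sufficiently large $\gamma$, from a common initial state of size $O(\gamma^{-1/2})$.

**Remark 4.** The signal $u_m$ is a worst-case, time-dependent reference input. It is admissible in [1], where the cost that defines the policy may depend on time. We do not claim that a typical trained policy produces it.

The next proposition shows that an exponential margin suffices, and that the need for it comes from adaptation.

**Proposition 2.** *Consider (18)–(19) under Assumption 3, with any $\rho>1$, any $x^\circ$, and bounded $u_m$.*

*(a) There is $C$, depending only on $\rho$, such that no agent saturates and all $e_i\to0$ whenever*

$$U\ge C\big(1+\sqrt5(\rho-1)\big)^N\big(\|u_m\|_\infty+|x^\circ|+\gamma^{-1/2}\big).$$

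*(b) Suppose that the gains are frozen at their initial values and $U\ge2\rho\|u_0\|_\infty$. Then no agent saturates, and for all $i$ and $N$,*

$$\|x_i-x_0\|_\infty\le\frac{\rho-1}{2\rho-1}\|u_0\|_\infty.$$

*Proof.* In both cases it suffices to bound the inputs of the unsaturated network.

For (a), we have $\|x_0\|_\infty\le|x^\circ|+\|u_m\|_\infty$ and $\|u_0\|_\infty\le\|u_m\|_\infty+2\|x_0\|_\infty$. By (14), $\mu_i\le\sqrt5(\rho-1)$. Apply Proposition 1 at each depth.

For (b), let $d_i=x_i-x_0$. For $i<N$, equation (4) gives

$$\dot d_i=-(2b_i-1)d_i+(b_i-1)u_0,\qquad d_i(0)=0.$$

This yields the stated error bound, and $|u_i|\le2\|u_0\|_\infty$. For the last follower, $e_N\equiv0$ and $u_N=\rho u_{N-1}$. ∎

## VI. Numerical Values of the Bounds

The numbers in this section are evaluations of the formulas above, not simulations. The table lists $\beta^N$, which for even $N$ is a lower bound on the worst-case amplification in Corollary 1.

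| $\rho$ | $N=10$ | $N=20$ | $N=50$ |
|---|---|---|---|
| $1.1$ | $2.49$ | $6.19$ | $95.4$ |
| $1.25$ | $7.59$ | $57.7$ | $2.5\times10^4$ |
| $2$ | $243$ | $5.9\times10^4$ | $8.5\times10^{11}$ |

### A. A path of pendulums

The pendulums in [1] have input gain $1/(ml^2)$, with $m,l\in[0.75,1.25]$. Place eleven of them on a path behind a nominal leader, with a nominal start. Let their gains alternate between the largest and the smallest value, beginning with the largest. Then

$$\Pi_{11}/b_{11}=(223/27)^5\approx3.8\times10^4 .$$

By Theorem 1, after an arbitrarily small generic change of the parameters, sufficiently large steps produce a torque ratio arbitrarily close to this value or above it.

### B. Actuator margin

Take a nonresonant $\rho\ge1.1$. Since $1.2^{13}>10$, Theorem 3 gives divergence with $N=28$ followers while the leader uses less than one tenth of the actuator limit. For $\rho$ near $1.1$, Proposition 2(b) shows that a margin of about $2.2$ suffices at every depth when the gains are frozen.

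## VII. Conclusions

We have shown that the input bounds of distributed MRAC with adaptive feedforward of the neighbor's action cannot be made subexponential in the depth. For the stable linear networks of Corollary 1, the worst-case base is exactly $\sqrt{2\rho-1}$, and exponential growth also occurs almost surely for independent random input gains. Under saturation, exact initial synchronization, nearly identical agents, and any fixed actuator margin do not guarantee bounded states at all depths.

The lower bounds concern the law (2) with large signals or, for linear agents, fast adaptation. We have not estimated the thresholds $r_0$ and $U_0$, which may be large. Other open questions are the exact exponential base of the margin that prevents divergence, and the behavior of normalized adaptive laws.
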